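\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,bm,stmaryrd}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PO}{\Pi_{\Omega}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\ma}[1]{\mathbf{#1}}
\newcommand{\te}[1]{\bm{\mathcal{#1}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Linear Convergence for\\ Tensor Completion with a Tucker Wrapper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank tensor completion (LRTC) recovers a tensor from a small part of its entries.
Cai and Li proposed a two-level alternating least squares method for LRTC, and their main theorem states that, under certain assumptions, it converges linearly with high probability.
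In this paper, we give a short proof of that theorem under the same assumptions.
We bound the minimum of one least squares problem by its value at a test point, so no perturbation analysis of least squares solutions is needed, and neither is an induction.
Randomness enters only through the matrix Bernstein inequality on subspaces that are fixed before the sample is drawn.
As a result, one event of explicit probability serves all iterations, although they reuse the same observations.
The bound on the convergence factor also improves by a factor of seven.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data with several indices, such as videos or ratings collected over time, are naturally stored as tensors, and often only some of the entries are available.
Given the entries of a tensor $\te{T}$ on an index set $\Omega$, low-rank tensor completion (LRTC) looks for a tensor $\te{X}$ of small rank such that
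\[
\PO(\te{X})=\PO(\te{T}),
\]
where $\PO$ sets the entries outside $\Omega$ to zero.

Each notion of rank leads to its own methods and guarantees.
For the CP rank, alternating methods were analyzed by Jain and Oh~\cite{JO} and by Liu and Moitra~\cite{LM}.
For the multi-linear rank, gradient methods were analyzed by Xia and Yuan~\cite{XY}, by Wang, Chen and Wei~\cite{WCW}, and, with side information, by Li and Ng~\cite{LN}.
For the tensor train rank, see Budzinskiy and Zamarashkin~\cite{BZ}.
Cai and Li~\cite{CL} considered a tensor network surrounded by orthonormal factor matrices, which they call a Tucker wrapper, and fitted it by a two-level alternating least squares (ALS) method.
Their main result~\cite[Theorem~4.3]{CL} is the linear convergence of this method.

The only earlier proof of that theorem known to us is the original one.
It compares the partially and fully observed least squares solutions, both for the factors and for the core, and then runs a joint induction on angles and residuals.
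It takes ten lemmas, together with a perturbation theorem for pseudo-inverses.
It also applies concentration bounds for fixed matrices to the iterates, which depend on $\Omega$.

In this paper, we prove the theorem from two short lemmas.
The starting point is that the smallness condition of the theorem forces the constant in its angle assumption to be $O(\sqrt p)$, where $p$ is the sampling probability.
At this scale the trivial bound $\|\PO(\te{E})\|_F\le\|\te{E}\|_F$ is good enough for two purposes.
First, it shows that the last factor update of an iteration leaves a small observed residual.
Second, it carries the near isometry of $p^{-1/2}\PO$ from a fixed subspace over to the subspaces that the algorithm visits, so that observed residuals control true errors.

The second step follows a known pattern.
Near isometry on a fixed incoherent subspace goes back to Cand\`es and Recht~\cite{CR}. For proofs by matrix Bernstein inequalities see~\cite{Gross,Recht}, and for the row-wise form see~\cite{JNS} and \cite[Lemma~7.5]{CL}.
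The passage to nearby subspaces is used for tangent spaces by Wei, Cai, Chan and Leung~\cite[Lemma~4.2]{WCCL}, and for tensors in~\cite{BZ,WCW}.
From~\cite{CL} we keep the elementary bound of an angle by a residual, and the way assumption {\bf A4} below is used at the end.
No result of these papers is invoked in our proof. It relies only on standard linear algebra and the matrix Bernstein inequality.

Section~\ref{sec:pre} collects the linear algebra, and Section~\ref{sec:alg} recalls the algorithm.
Section~\ref{sec:convergence} states the two lemmas and the theorem, and Section~\ref{sec:conclusion} concludes.
The complete proofs are in the Appendix.

\vspace{0.1in}
\noindent{\bf Notations}\;
Vectors, matrices and tensors are written as $\ve{a}$, $\ma{A}$ and $\te{A}$.
We write $\|\ma{A}\|$, $\|\ma{A}\|_F$ and $\|\ma{A}\|_{2,\infty}$ for the spectral norm, the Frobenius norm and the largest Euclidean norm of a row.
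The column space of $\ma{A}$ is $\mathcal{R}(\ma{A})$, and $\ma{P}_{\ma{A}}$ is the orthogonal projector onto it.
Throughout, $\te{T}\in\R^{I_1\times\dots\times I_N}$ with $N\ge2$, $D=\prod_kI_k$ and $J_n=D/I_n$.

\section{Preliminary}\label{sec:pre}

\noindent{\bf Canonical Angles}\;
If $\mathcal{R}(\ma{A})$ and $\mathcal{R}(\ma{B})$ have equal dimension, the sine of their largest canonical angle satisfies~\cite[Section~I.5]{SS}
\begin{equation}\label{sin}
\|\sin\Theta(\ma{A},\ma{B})\|=\|(\ma{I}-\ma{P}_{\ma{A}})\ma{P}_{\ma{B}}\|=\|\ma{P}_{\ma{A}}-\ma{P}_{\ma{B}}\|.
\end{equation}

\vspace{0.05in}
\noindent{\bf Modal Unfolding and Product}\;
The matrix $\te{Z}_{(n)}$ has the mode-$n$ fibers of $\te{Z}$ as its columns. We let $\PO$ act on unfoldings through the corresponding entries.
Multiplying $\te{G}$ by $\ma{A}^{(k)}$ in each mode $k$ gives the tensor $\te{Z}=\llbracket\te{G};\ma{A}^{(1)},\dots,\ma{A}^{(N)}\rrbracket$, whose unfoldings are
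\begin{equation}\label{unfold}
\te{Z}_{(n)}=\ma{A}^{(n)}\te{G}_{(n)}\big(\ma{A}^{(N)}\otimes\dots\otimes\ma{A}^{(n+1)}\otimes\ma{A}^{(n-1)}\otimes\dots\otimes\ma{A}^{(1)}\big)^{\T}.
\end{equation}

\vspace{0.05in}
\noindent{\bf Kronecker Product}\;
We have $\ma{P}_{\ma{A}\otimes\ma{B}}=\ma{P}_{\ma{A}}\otimes\ma{P}_{\ma{B}}$, and the norms $\|\cdot\|$ and $\|\cdot\|_{2,\infty}$ are multiplicative under $\otimes$.
For orthogonal projectors $\ma{P}_k$ and $\ma{Q}_k$, exchanging one factor at a time therefore gives
\begin{equation}\label{kron}
\Big\|\bigotimes_k\ma{P}_k-\bigotimes_k\ma{Q}_k\Big\|\le\sum_k\|\ma{P}_k-\ma{Q}_k\|.
\end{equation}

\section{Algorithm}\label{sec:alg}

The method of~\cite{CL} produces iterates $\te{X}_t=\llbracket\te{G}_t;\ma{A}_t^{(1)},\dots,\ma{A}_t^{(N)}\rrbracket$.
The factors have orthonormal columns, and the core $\te{G}_t$ is the contraction of a tensor network with a prescribed diagram. Put
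\[
\ma{M}_{t,n}=\ma{A}_{t-1}^{(N)}\otimes\dots\otimes\ma{A}_{t-1}^{(n+1)}\otimes\ma{A}_t^{(n-1)}\otimes\dots\otimes\ma{A}_t^{(1)},
\qquad
\ma{W}_{t,n}=\ma{M}_{t,n}[\te{G}_{t-1}]_{(n)}^{\T}.
\]
In iteration $t$, the $n$th factor comes from the least squares problem
\begin{equation}\label{ls}
\min_{\ma{X}}\big\|\PO(\ma{X}\ma{W}_{t,n}^{\T}-\te{T}_{(n)})\big\|_F.
\end{equation}
Algorithm~\ref{alg} shows one iteration.

\begin{algorithm}[h]
\caption{Iteration $t$ of the two-level ALS method of \cite{CL}\label{alg}}
\begin{algorithmic}[1]
\For{$n=1,\dots,N$}
\State Take a minimizer $\ma{X}$ of \eqref{ls} and a thin QR factorization $\ma{X}=\ma{A}_t^{(n)}\ma{R}$;
\State Absorb $\ma{R}$ into the node tensor that carries mode $n$;
\EndFor
\State Refit the node tensors to the observed entries by ALS, and contract them to get $\te{G}_t$;
\State Truncate the multi-linear rank, using the SVDs of the unfoldings of $\te{G}_t$.
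\end{algorithmic}
\end{algorithm}

The theorem concerns runs in which the rank does not change.
Line~6 then only changes the orthonormal basis of each $\mathcal{R}(\ma{A}_t^{(n)})$, and as in~\cite{CL} we ignore it.
The initialization and the stopping rule play no role below.

\section{Convergence Analysis}\label{sec:convergence}

Let $\mathscr{S}_t$ be the linear space of the tensors $\llbracket\te{Y};\ma{A}_t^{(1)},\dots,\ma{A}_t^{(N)}\rrbracket$ with an arbitrary core $\te{Y}$.
The true and observed errors, and their minima over $\mathscr{S}_t$, are
\begin{align*}
e_t&=\|\te{X}_t-\te{T}\|_F, & \tau_t&=\|\PO(\te{X}_t-\te{T})\|_F,\\
\phi_t&=\min_{\te{Z}\in\mathscr{S}_t}\|\te{Z}-\te{T}\|_F, & m_t&=\min_{\te{Z}\in\mathscr{S}_t}\|\PO(\te{Z}-\te{T})\|_F.
\end{align*}
The assumptions are those of~\cite{CL}. In them, $t$ ranges over the iterates of a run, which may be finite or infinite.

\vspace{0.1in}
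\noindent{\bf A1} The indices belong to $\Omega$ independently, each with probability $p$.

\vspace{0.05in}
\noindent{\bf A2} $\te{T}=\llbracket\te{G}_*;\ma{A}_*^{(1)},\dots,\ma{A}_*^{(N)}\rrbracket$, where each $\ma{A}_*^{(n)}\in\R^{I_n\times r_n}$ has orthonormal columns, and $\te{G}_*$ has the prescribed network form and multi-linear rank $(r_1,\dots,r_N)$.

\vspace{0.05in}
\noindent{\bf A3} $\|\ma{A}_t^{(n)}\|_{2,\infty}^2\le\mu_nr_n/I_n$ for all $n$ and $t$.

\vspace{0.05in}
\noindent{\bf A4} $\gamma\tau_t\le m_t\le\Gamma\tau_t$ for all $t$, with constants $0<\gamma\le\min\{1,\Gamma\}$.

\vspace{0.05in}
\noindent{\bf A5} $\ma{A}_t^{(n)}$ has $r_n$ columns for all $n$ and $t$.

\vspace{0.1in}
The theorem also involves two positive constants $g_{\min}$ and $C$, which it takes over from the hypotheses of \cite[Lemma~4.1]{CL}.
Let $\ma{M}_{*,n}$ and $\ma{W}_{*,n}$ be formed like $\ma{M}_{t,n}$ and $\ma{W}_{t,n}$ from the factors and the core of $\te{T}$, and let $\sin\theta_t=\max_k\|\sin\Theta(\ma{A}_t^{(k)},\ma{A}_*^{(k)})\|$.
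The two constants are defined by requiring, for all $n$ and $t$, that
\begin{gather}
\sigma_{\min}([\te{G}_t]_{(n)})\ge g_{\min},\qquad\sigma_{\min}([\te{G}_*]_{(n)})\ge g_{\min},\label{gmin}\\
\|\sin\Theta(\ma{W}_{t,n},\ma{W}_{*,n})\|\le C\sin\theta_{t-1}\qquad(t\ge1).\label{angle}
\end{gather}
We make three comments on how these conditions correspond to the source.

\vspace{0.05in}
{\bf (a)} In~\cite{CL}, {\bf A4} is written as $\gamma\le m_t/\tau_t\le\Gamma$. This implies $\gamma\le\min\{1,\Gamma\}$, because $m_t\le\tau_t$.

\vspace{0.05in}
{\bf (b)} The symbol $g_{\min}$ refers to the computed cores in \cite[Lemma~4.1]{CL} and to the true core in \cite[Lemma~8.2]{CL}. The original proof uses it in both senses, so \eqref{gmin} records both.
The second inequality is in any case a consequence of the first whenever $\te{X}_t\to\te{T}$, by continuity of singular values.

\vspace{0.05in}
{\bf (c)} Condition \eqref{angle} is assumption (11) of~\cite{CL}. We allow any constant $C$ for which it holds.

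\subsection{Full Observation Case}\label{sec:full}

We first indicate the idea.
In \eqref{ls} with $n=N$, one may choose $\ma{X}$ so that $\ma{X}\ma{W}_{t,N}^{\T}$ is the row-wise projection of $\te{T}_{(N)}$ onto $\mathcal{R}(\ma{W}_{t,N})$.
By \eqref{angle} this test point has a small residual, and it will give $m_t\le\eps\phi_{t-1}$, where
\[
\eps=C\|\te{T}\|_F/g_{\min}.
\]
If every entry is observed, then $m_t=\phi_t$ and $\tau_t=e_t$, so {\bf A4} yields
\[
\gamma e_t\le m_t\le\eps\phi_{t-1}\le\eps\Gamma e_{t-1}.
\]
The middle inequality holds for every $\Omega$. For partial observations, it remains to compare observed errors with true errors at the two ends of this chain.

\subsection{Partial Observation Case}\label{sec:partial}

Write $\ma{P}_{t,n}=\ma{M}_{t,n}\ma{M}_{t,n}^{\T}$ and $\ma{P}_{*,n}=\ma{M}_{*,n}\ma{M}_{*,n}^{\T}$. The first lemma is deterministic.

\begin{lemma}\label{lem:det}
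Assume {\bf A2}, {\bf A5}, \eqref{gmin} and \eqref{angle}. Then for all $t\ge1$ and all $n$,
\[
\|\te{T}_{(n)}(\ma{I}-\ma{P}_{t,n})\|_F\le\eps\phi_{t-1},\qquad
\|\ma{P}_{t,n}-\ma{P}_{*,n}\|\le N\eps,\qquad
m_t\le\eps\phi_{t-1}.
\]
\end{lemma}

The second lemma does not involve the algorithm. It uses the sampling threshold of~\cite{CL},
\[
p_*=\frac{10}{3}\big(\log(2D)+5\big)\,\nu,\qquad\text{where}\quad\nu=\max_n\prod_{k\ne n}\frac{\mu_kr_k}{I_k}.
\]

\begin{lemma}\label{lem:iso}
Assume {\bf A1}, {\bf A2} and $p\ge4p_*$, and fix $n$.
Let $\mathscr{P}_n$ be the set of orthogonal projectors $\ma{P}$ on $\R^{J_n}$ that have diagonal entries at most $\nu$ and satisfy $\|\ma{P}-\ma{P}_{*,n}\|\le\sqrt p/80$.
Then with probability at least $1-0.001D^{-3/7}$, for all $\ma{P}\in\mathscr{P}_n$ and all $\te{E}\in\R^{I_1\times\dots\times I_N}$ simultaneously,
\begin{equation}\label{iso}
\Big|\frac{\|\PO(\te{E})\|_F}{\sqrt p}-\|\te{E}\|_F\Big|\le0.35\,\|\te{E}\|_F+\frac{2}{\sqrt p}\,\|\te{E}_{(n)}(\ma{I}-\ma{P})\|_F.
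\end{equation}
\end{lemma}

Since Lemma~\ref{lem:iso} is uniform, both $\ma{P}$ and $\te{E}$ may depend on $\Omega$.

To state the theorem, we recall the remaining constants of~\cite{CL}.
Let $g_{\max}=\max_n\|\te{T}_{(n)}\|$, and let $\kappa$ be the largest condition number of the matrices $[\te{G}_*]_{(n)}$.
Let $\psi_0=\|\te{Z}-\te{T}\|_F$ for a tensor $\te{Z}\in\mathscr{S}_0$ attaining $m_0$.
Let $\alpha\ge1$; this is the confidence parameter that~\cite{CL} imports from~\cite{JN}, where $\alpha>1$. Put
\begin{gather*}
C_1=C\frac{g_{\max}}{g_{\min}}\max_n\Big\{\sqrt{\frac{7\mu_nr_n}{I_n}}\prod_{k\ne n}\sqrt{\mu_kr_k}\Big\},\qquad
C_2=C\max_n\sqrt{\frac{\mu_nr_nJ_n}{I_n}},\\
\beta=6g_{\max}(C_1+C_2)\sqrt{\frac{\alpha}{p}},\qquad
\mu=\frac{3}{\sqrt2}\cdot\frac{\|\te{T}\|_F}{g_{\min}}\cdot\frac{(1+\sin\theta_0)^N-1}{\sin\theta_0}\cdot
\frac{\beta}{g_{\min}-\sqrt2\kappa\psi_0-\beta\sin\theta_0}.
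\end{gather*}
The quotient by $\sin\theta_0$ is read as $N$ if $\theta_0=0$.
The last denominator is understood to be positive, as it must be for $\mu$ to give a convergence factor.

\begin{theorem}\label{thm:main}
Assume {\bf A1}, {\bf A2} and $p\in[4p_*,1]$.
There is an event of probability at least $1-0.002D^{-3/7}$ on which the following holds.
If a run of Algorithm~\ref{alg} satisfies {\bf A3--A5}, \eqref{gmin} and \eqref{angle} with $\mu<\frac{\gamma}{7\Gamma}$, then in every iteration $t\ge1$,
\[
\|\te{X}_t-\te{T}\|_F\le\frac{\mu\Gamma}{\gamma}\,\|\te{X}_{t-1}-\te{T}\|_F.
\]
In particular, the iterates of an infinite run converge linearly to $\te{T}$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~4.3]{CL}, which is stated for $p\in[4p_*,0.5]$ and has the factor $7\mu\Gamma/\gamma$.
The probability is left unspecified there, and the proof uses events of stated probability $0.99$ in each iteration.
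Here the probability exceeds $0.998$ for the whole run, and it tends to $1$ as $D\to\infty$.
\end{remark}

\begin{remark}
The hypotheses are strong. The first step of the proof shows that they imply $N\eps<\sqrt p/84$, so \eqref{angle} is a demanding condition on the iterates.
The theorem is conditional on it, here as in~\cite{CL}.
We do not claim that $p\ge4p_*$ alone guarantees recovery.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The linear convergence theorem of Cai and Li follows from a test point in one least squares problem and a concentration bound on two fixed subspaces.
The argument treats each iteration separately and needs no independence between the iterates and the sample.
It does not determine which initializations and sample sizes make {\bf A3} and \eqref{angle} hold with the required constants. That question calls for a separate analysis.

\newpage
\appendix
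\noindent{\bf\large Appendix}

\section{Preliminary Lemma}

The only probabilistic tool is the matrix Bernstein inequality.

\begin{lemma}[{\cite[Theorem~1.6]{Tropp}}]\label{lem:bern}
Let $\ma{S}_j$ be finitely many independent symmetric $d\times d$ random matrices with $\mathbb{E}\ma{S}_j=\ma{0}$, $\|\ma{S}_j\|\le L$ almost surely, and $\|\sum_j\mathbb{E}\ma{S}_j^2\|\le v$. Then for $s>0$,
\[
\mathbb{P}\Big\{\Big\|\sum_j\ma{S}_j\Big\|\ge s\Big\}\le2d\exp\Big(\frac{-s^2/2}{v+Ls/3}\Big).
\]
\end{lemma}

\section{Proofs of the Main Results}

\begin{proof}[\bf Proof of Lemma~\ref{lem:det}]
Let $\ma{A}\in\R^{I_k\times r_k}$ have orthonormal columns, and let $\te{Z}$ be a tensor whose mode-$k$ fibers lie in $\mathcal{R}(\ma{A})$.
Multiplying $(\te{T}-\te{Z})_{(k)}$ on the left by $\ma{I}-\ma{P}_{\ma{A}}$ and using \eqref{gmin} and \eqref{sin}, we get
\begin{equation}\label{resid}
\|\te{Z}-\te{T}\|_F\ge\big\|(\ma{I}-\ma{P}_{\ma{A}})\ma{A}_*^{(k)}[\te{G}_*]_{(k)}\big\|_F\ge g_{\min}\|\sin\Theta(\ma{A},\ma{A}_*^{(k)})\|.
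\end{equation}
In particular, $g_{\min}\sin\theta_{t-1}\le\phi_{t-1}$.
Let $\ma{Q}_n$ be the orthogonal projector onto $\mathcal{R}(\ma{W}_{t,n})$. Then
\begin{equation}\label{proj}
\|\te{T}_{(n)}(\ma{I}-\ma{P}_{t,n})\|_F
\stackrel{(a)}{\le}\|\te{T}_{(n)}(\ma{I}-\ma{Q}_n)\|_F
\stackrel{(b)}{\le}C\|\te{T}\|_F\sin\theta_{t-1}
\le\eps\min\{\phi_{t-1},\,g_{\min}\},
\end{equation}
where (a) uses $\mathcal{R}(\ma{W}_{t,n})\subseteq\mathcal{R}(\ma{M}_{t,n})$, and (b) uses \eqref{sin}, \eqref{angle} and the fact that the rows of $\te{T}_{(n)}$ lie in $\mathcal{R}(\ma{W}_{*,n})$.
This proves the first claim.

Next, let $\te{Z}$ be the tensor with $\te{Z}_{(n)}=\te{T}_{(n)}\ma{P}_{t,n}$.
By \eqref{unfold}, it arises from $\te{T}$ by projecting each mode $k\ne n$ onto the range of the corresponding factor of $\ma{M}_{t,n}$.
By \eqref{proj}, $\|\te{Z}-\te{T}\|_F\le\eps g_{\min}$.
So \eqref{resid} gives $\|\sin\Theta(\ma{A},\ma{A}_*^{(k)})\|\le\eps$ for each such factor $\ma{A}$, and the second claim follows from \eqref{sin} and \eqref{kron}.

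Finally, consider \eqref{ls} with $n=N$.
Its minimizer $\ma{X}=\ma{A}_t^{(N)}\ma{R}$ makes $\ma{X}\ma{W}_{t,N}^{\T}$ the unfolding of a tensor in $\mathscr{S}_t$, so the minimum is at least $m_t$.
The test point $\ma{X}$ with $\ma{X}\ma{W}_{t,N}^{\T}=\te{T}_{(N)}\ma{Q}_N$ shows that the minimum is at most $\|\te{T}_{(N)}(\ma{I}-\ma{Q}_N)\|_F$.
By \eqref{proj}, this is at most $\eps\phi_{t-1}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:iso}]
The set $\mathscr{P}_n$ does not depend on $\Omega$. If it is empty, there is nothing to prove.
Otherwise fix one member $\ma{P}_0=\ma{U}\ma{U}^{\T}$, where $\ma{U}$ has orthonormal columns.
The rows $\ve{u}_j^{\T}$ of $\ma{U}$ satisfy $\|\ve{u}_j\|^2\le\nu$ and $\sum_j\ve{u}_j\ve{u}_j^{\T}=\ma{I}$.
Let $\delta_{ij}\in\{0,1\}$ indicate whether entry $(i,j)$ of the mode-$n$ unfolding is observed, and put
\[
\ma{B}_i=\sum_{j=1}^{J_n}(\delta_{ij}-p)\ve{u}_j\ve{u}_j^{\T},\qquad i=1,\dots,I_n.
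\]
Lemma~\ref{lem:bern} applies to each $\ma{B}_i$ with $L=\nu$, $v=p\nu$ and $d\le J_n$.
Since $p\ge4p_*$, we get $\max_i\|\ma{B}_i\|\le p/2$ outside an event of probability at most
\[
2D\exp\Big(-\frac{3p}{28\nu}\Big)\le\exp(-50/7)\,(2D)^{-3/7}<0.001D^{-3/7}.
\]

Suppose that $\max_i\|\ma{B}_i\|\le p/2$.
Given $\te{E}$, write $\te{E}_{(n)}=\ma{F}+\ma{H}$ with $\ma{F}=\te{E}_{(n)}\ma{P}_0$, and let $\ve{y}_i^{\T}$ be the rows of $\te{E}_{(n)}\ma{U}$.
The entries of $\ma{F}$ are $\ve{y}_i^{\T}\ve{u}_j$, so
\[
\Big|\|\PO(\ma{F})\|_F^2-p\|\ma{F}\|_F^2\Big|=\Big|\sum_i\ve{y}_i^{\T}\ma{B}_i\ve{y}_i\Big|\le\frac p2\|\ma{F}\|_F^2.
\]
Hence $p^{-1/2}\|\PO(\ma{F})\|_F$ lies between $0.7\|\ma{F}\|_F$ and $1.3\|\ma{F}\|_F$.
Adding $\ma{H}$ to $\ma{F}$ changes each of $\|\ma{F}\|_F$ and $\|\PO(\ma{F})\|_F$ by at most $\|\ma{H}\|_F$.
Thus the left side of \eqref{iso} is at most $0.3\|\te{E}\|_F+2p^{-1/2}\|\ma{H}\|_F$.
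Every $\ma{P}\in\mathscr{P}_n$ satisfies $\|\ma{P}-\ma{P}_0\|\le\sqrt p/40$, and so
\[
\|\ma{H}\|_F\le\|\te{E}_{(n)}(\ma{I}-\ma{P})\|_F+\frac{\sqrt p}{40}\|\te{E}\|_F.
\]
Substituting this bound gives \eqref{iso}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We work on the event that Lemma~\ref{lem:iso} holds for both $n=1$ and $n=N$. Put $\eta=\eps/\sqrt p$.

First, we show that $\eta$ is small.
The squared row norms of $\ma{A}_0^{(n)}$ sum to $r_n$, so $\mu_n\ge1$. Also $J_n\ge I_n$ when $I_n$ is the smallest dimension. Hence $C_2\ge C$.
Together with $g_{\max}\ge g_{\min}$ and $\alpha\ge1$, this gives $\beta/g_{\min}\ge6C/\sqrt p$.
Since $(1+x)^N-1\ge Nx$ for $x\ge0$, we obtain
\begin{equation}\label{small}
12N\eta\le\frac{3}{\sqrt2}\cdot\frac{\|\te{T}\|_F}{g_{\min}}\cdot N\cdot\frac{6C}{\sqrt p}\le\mu<\frac17.
\end{equation}

Second, we compare observed and true errors. Fix $t\ge1$.
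By Lemma~\ref{lem:det} and \eqref{small}, $\|\ma{P}_{t,n}-\ma{P}_{*,n}\|\le\sqrt p/84$.
By {\bf A3}, the diagonal entries of $\ma{P}_{t,n}$ are at most $\nu$. So $\ma{P}_{t,n}\in\mathscr{P}_n$.
By \eqref{unfold}, we have $\te{Z}_{(n)}(\ma{I}-\ma{P}_{t,n})=\ma{0}$ if $\te{Z}\in\mathscr{S}_{t-1}$ and $n=1$, and also if $\te{Z}\in\mathscr{S}_t$ and $n=N$.
Therefore \eqref{iso} and the first claim of Lemma~\ref{lem:det} give
\begin{equation}\label{key}
\Big|\frac{\|\PO(\te{Z}-\te{T})\|_F}{\sqrt p}-\|\te{Z}-\te{T}\|_F\Big|\le0.35\,\|\te{Z}-\te{T}\|_F+2\eta\phi_{t-1}
\qquad\text{for all }\te{Z}\in\mathscr{S}_{t-1}\cup\mathscr{S}_t.
\end{equation}

For $\te{Z}\in\mathscr{S}_{t-1}$, the right side of \eqref{key} is at most $\frac12\|\te{Z}-\te{T}\|_F$, because $\phi_{t-1}\le\|\te{Z}-\te{T}\|_F$ and $2\eta<1/84$.
Applying this to a tensor attaining $m_{t-1}$ and to $\te{X}_{t-1}$, with {\bf A4} in between, we get
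\[
\frac12\phi_{t-1}\le\frac{m_{t-1}}{\sqrt p}\le\frac{\Gamma\tau_{t-1}}{\sqrt p}\le\frac32\Gamma e_{t-1}.
\]
For $\te{Z}=\te{X}_t$, inequality \eqref{key} gives
\[
\frac12e_t\le\frac{\tau_t}{\sqrt p}+2\eta\phi_{t-1}
\stackrel{(a)}{\le}\frac{m_t}{\gamma\sqrt p}+2\eta\phi_{t-1}
\stackrel{(b)}{\le}\frac{3\eta}{\gamma}\phi_{t-1},
\]
where (a) uses {\bf A4}, and (b) uses the last claim of Lemma~\ref{lem:det} and $\gamma\le1$.
Combining the two displays, and then using \eqref{small} with $N\ge2$, we conclude that
\[
e_t\le\frac{18\eta\Gamma}{\gamma}\,e_{t-1}\le\frac{\mu\Gamma}{\gamma}\,e_{t-1}.\qedhere
\]
\end{proof}

\end{document}
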